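# A Short Proof and a Correction of Radius Estimates for Robust Global Error Bounds of Piecewise Linear Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tan, Guo and Sun stated upper and lower bounds for the radius of robust global error bound of a convex piecewise linear inequality system with polytope uncertainty. We obtain a stronger form of their upper bound from one chain of inequalities. Their lower bound is false as printed, and we give two counterexamples in one variable. A single separation argument proves a corrected lower bound, which implies the printed one when the offsets are equal and the union of the polytopes is convex. Our two bounds are the best possible in terms of the hypographical set, the shapes of the uncertainty sets and the offsets. They hold whenever the radius is defined, for all compact convex shapes with the origin in their interior. The proofs use neither a dual characterization of error bounds nor Hoffman's theorem.

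**Keywords:** uncertain inequality systems; error bound; Minkowski function; counterexample

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R$ be convex and let $S:=\{x:F(x)\le0\}$. The inequality $F(x)\le 0$ has a *global error bound* if $S\neq\emptyset$ and, for some $\tau>0$,
$$d(x,S)\le\tau\max\{F(x),0\}\quad\text{for all }x\in\mathbb R^n .$$
For a system with uncertain data, $F$ is the largest residual over all constraints and all realizations of the data. The *radius of robust global error bound* $\rho$ measures how large the uncertainty sets can be while this estimate holds.

Hoffman [1] proved the estimate for consistent finite linear systems. For convex systems, it follows from a Slater point and a bounded solution set [2], or from a Slater condition on recession directions [3,4]. The radius $\rho$ was computed in [5] for linear systems with interval uncertainty, and in [6] for piecewise linear systems whose constraints share one polytope. The related radius of robust feasibility was expressed by a Minkowski function in [7], estimated for conic programs in [8], and computed by fractional programming in [9].

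Tan, Guo and Sun [10] allow the $j$th constraint its own polytope $Z_j$ and its own offset $\tilde\alpha_j\geq 0$. With $H$ the hypographical set and $\phi_{Z_j}$ the Minkowski function of $Z_j$, their main result [10, Theorem 1] asserts that
$$\inf_{h\in H}\min_{j}\phi_{Z_j}(h)-\min_j\tilde\alpha_j\ \le\ \rho\ \le\ \inf_{h\in H}\max_{j}\phi_{Z_j}(h)-\min_j\tilde\alpha_j. \tag{1}$$
Their argument rests on a dual cone criterion, whose proof is referred to [11]. The main step of the lower bound is referred to [6].

**Statement (1) cannot be proved in full, because its left inequality is false.** We prove the following instead, for compact convex $Z_j$ with $0\in\operatorname{int}Z_j$, whenever the radius is defined.

- The right inequality of (1) holds, in a stronger form (Theorem 1).
- The left inequality holds once $\min_j\phi_{Z_j}$ is replaced by the Minkowski function of $\operatorname{conv}\bigcup_jZ_j$, and $\min_j\tilde\alpha_j$ by $\max_j\tilde\alpha_j$ (Theorem 1). Neither change can be omitted (Examples 1 and 2). The formula of [6] is a special case (Corollary 1).
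- No bounds depending only on the data that appear in (1) can improve on Theorem 1 (Theorem 2).

The proof of Theorem 1 consists of one convex combination, one chain of inequalities and one separating hyperplane. The only theorem it quotes is the strict separation of a compact convex set from a disjoint closed convex set.

Section 2 sets up the model and reduces the radius to a feasibility question. Section 3 contains the bounds, the counterexamples and the optimality result. Section 4 concludes.

## 2. Preliminaries

For $x\in\mathbb R^n$, write $\hat x:=(x,-1)\in\mathbb R^{n+1}$. Norms are Euclidean. The Minkowski function of a convex set $\Lambda$ with $0\in\operatorname{int}\Lambda$ is $\phi_\Lambda(h):=\inf\{s>0:h\in s\Lambda\}$.

Let $J:=\{1,\dots,p\}$ and $I:=\{1,\dots,l\}$. For $j\in J$, let $Z_j\subset\mathbb R^{n+1}$ be compact and convex with $0\in\operatorname{int}Z_j$, and put $\sigma_j(y):=\max_{z\in Z_j}\langle z,y\rangle$. Fix $\gamma>0$ such that every $Z_j$ contains the closed ball of radius $\gamma$ about $0$. The definitions give
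$$\sigma_j(y)\ge\gamma\|y\|,\qquad \langle h,y\rangle\le\phi_{Z_j}(h)\,\sigma_j(y)\qquad(h,y\in\mathbb R^{n+1}). \tag{2}$$

Fix functions $g_j(x):=\max_{k\in I}\{\langle c_j^k,x\rangle-d_j^k\}$, nominal data $(\bar a_j,\bar b_j)\in\mathbb R^{n+1}$ and offsets $\tilde\alpha_j\ge0$. For $\alpha\in\mathbb R^p_+$, the robust system of [10] is
$$g_j(x)+\langle a_j,x\rangle-b_j\le0\quad\text{for all }(a_j,b_j)\in(\bar a_j,\bar b_j)+(\alpha_j+\tilde\alpha_j)Z_j,\ j\in J .$$
Put
$$w_j^k:=(c_j^k+\bar a_j,\ d_j^k+\bar b_j),\qquad f_j(x):=\max_{k\in I}\langle w_j^k,\hat x\rangle,\qquad f:=\max_{j\in J}f_j .$$
The residual and the solution set of the robust system are then
$$F_\alpha(x):=\max_{j\in J}\big\{f_j(x)+(\alpha_j+\tilde\alpha_j)\sigma_j(\hat x)\big\},\qquad S_\alpha:=\{x:F_\alpha(x)\le0\}.$$
Call $\alpha$ *admissible* if $F_\alpha(x)\le0$ has a global error bound. A scalar $t\ge0$ in place of $\alpha$ stands for $(t,\dots,t)$.

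The next lemma uses Robinson's convex combination argument [2]. Its two cases correspond to the classical sufficient conditions in [2–4]. The additional observation is that they cover all levels but one.

**Lemma 1.** *If $t>0$ and $S_t\ne\emptyset$, then every $s\in[0,t)$, with at most one exception, is admissible.*

**Proof.** Let $0\le s<r\le t$, $z\in S_r$ and $x\notin S_s$. By (2), $F_s(z)\le-m$, where $m:=\gamma(r-s)\|\hat z\|>0$. Since $F_s$ is convex,
$$u:=\frac{m\,x+F_s(x)\,z}{m+F_s(x)}\in S_s .$$
From $m(x-u)=F_s(x)(u-z)$ we get
$$d(x,S_s)\le\frac{\|u-z\|}{\|\hat z\|}\cdot\frac{F_s(x)}{\gamma(r-s)} .$$

(a) If $S_s$ is bounded, the first factor is at most $\operatorname{diam}S_s$, so $s$ is admissible.

(b) If $S_r$ is unbounded, use $\|u-z\|\le\|x-z\|$ and let $\|z\|\to\infty$ in $S_r$. Then $s$ is admissible, with $\tau=1/(\gamma(r-s))$.

Suppose that $s<r<t$ and that neither $s$ nor $r$ is admissible. By (a), applied to the pair $r<t$, the set $S_r$ is unbounded. By (b), $s$ is admissible, a contradiction. □

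**Definition 1** ([10]). *The radius of robust global error bound is*
$$\rho:=\sup\Big\{\min_{j\in J}\alpha_j:\ \alpha\in\mathbb R^p_+\text{ is admissible}\Big\}.$$

Whenever we speak of $\rho$, we assume that it is *defined*, meaning that some $\alpha$ is admissible. Thus $\rho\ge0$. Otherwise the supremum is $-\infty$, upper bounds are trivial, and no finite lower bound holds.

**Proposition 1.** *The radius satisfies*
$$\rho=\sup\{t\ge0:S_t\ne\emptyset\}=\sup_{x\in\mathbb R^n}\min_{j\in J}\Big\{\frac{-f_j(x)}{\sigma_j(\hat x)}-\tilde\alpha_j\Big\}. \tag{3}$$

**Proof.** If $\alpha$ is admissible and $t=\min_j\alpha_j$, then $S_t\supseteq S_\alpha\ne\emptyset$. Conversely, $S_t\ne\emptyset$ implies $\rho\ge t$, by Lemma 1 and $\rho\geq0$. For the second equality, note that $x\in S_t$ exactly when $t$ is at most the displayed minimum. □

**Remark 1.** For the radius of robust feasibility, the reduction to equal $\alpha_j$ appears in [8, Proposition 2.2], and a fractional programming formulation appears in [9]. For polytopes, Hoffman's theorem could replace Lemma 1.

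## 3. Characterizations of the Radius

The hypographical set [12] of the nominal system, denoted by $H(S)$ in [10], is the closed convex set
$$H:=\operatorname{conv}\{-w_j^k:k\in I,\ j\in J\}+\mathbb R_+(0_n,-1).$$
Since $\langle(0_n,-1),\hat x\rangle=1$, it satisfies
$$\min_{h\in H}\langle h,\hat x\rangle=-f(x). \tag{4}$$
Put $Z:=\operatorname{conv}\bigcup_jZ_j$ and $K_t:=\operatorname{conv}\bigcup_j(t+\tilde\alpha_j)Z_j$. The sets $K_t$ are compact, increase with $t\geq0$, and exhaust $\mathbb R^{n+1}$. Define
$$\underline\rho:=\inf\{t\ge0:K_t\cap H\ne\emptyset\},\qquad \overline\rho:=\max_{j\in J}\Big\{\inf_{h\in H}\phi_{Z_j}(h)-\tilde\alpha_j\Big\}.$$

**Theorem 1.** *Let the sets $Z_j$ be compact and convex with $0\in\operatorname{int}Z_j$, and let $\rho$ be defined. Then*
$$\inf_{h\in H}\phi_Z(h)-\max_{j}\tilde\alpha_j\ \le\ \underline\rho\ \le\ \rho\ \le\ \overline\rho\ \le\ \inf_{h\in H}\max_{j}\phi_{Z_j}(h)-\min_{j}\tilde\alpha_j. \tag{5}$$

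**Proof.** *Upper bounds.* Let $x\in S_t$, and choose $j$ with $f_j(x)=f(x)$. By (4) and (2), every $h\in H$ satisfies
$$(t+\tilde\alpha_j)\,\sigma_j(\hat x)\ \le\ -f(x)\ \le\ \langle h,\hat x\rangle\ \le\ \phi_{Z_j}(h)\,\sigma_j(\hat x).$$
Dividing by $\sigma_j(\hat x)>0$ gives $t\le\overline\rho$, so $\rho\le\overline\rho$ by (3). The last inequality of (5) is immediate from the definition of $\overline\rho$.

*Lower bounds.* By (3), the inequality $\underline\rho\le\rho$ follows from the implication
$$K_t\cap H=\emptyset\ \Longrightarrow\ S_t\ne\emptyset\qquad(t\geq0). \tag{6}$$
To prove it, choose by strict separation a vector $y$ with $\max_{z\in K_t}\langle z,y\rangle<\inf_{h\in H}\langle h,y\rangle$. Then $y_{n+1}\le0$, because $H$ contains a ray in the direction $(0_n,-1)$. Moreover,
$$\langle w_j^k,y\rangle+(t+\tilde\alpha_j)\sigma_j(y)<0\qquad(k\in I,\ j\in J).$$
These finitely many strict inequalities survive a small decrease of $y_{n+1}$ and any positive rescaling of $y$. They therefore hold at some point $\hat x=(x,-1)$, and then $x\in S_t$.

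Finally, $K_t\subseteq(t+\max_j\tilde\alpha_j)Z$. Hence any $h\in K_t\cap H$ has $\phi_Z(h)\le t+\max_j\tilde\alpha_j$, which gives the first inequality of (5). □

The left ends of (1) and (5) differ in two places. The following examples show that each change is needed.

**Example 1** (different polytopes, zero offsets). Let $n=1$, $p=2$, $g_j=0$, $(\bar a_j,\bar b_j)=(0,1)$ and $\tilde\alpha_j=0$ for $j=1,2$. For $0<\varepsilon<1$, take the symmetric parallelograms
$$Z_1:=\operatorname{conv}\{\pm(1,1),\pm(0,\varepsilon)\},\qquad Z_2:=\operatorname{conv}\{\pm(1,-1),\pm(0,\varepsilon)\}.$$
The robust system is
$$\alpha_1\max\{|x-1|,\varepsilon\}\le1,\qquad\alpha_2\max\{|x+1|,\varepsilon\}\le1 .$$
It has no solution if $\alpha_1,\alpha_2>1$. At $\alpha=(1,1)$ its residual is $|x|$, which has a global error bound. Thus $\rho=1$.

On the other hand, $H=\{0\}\times(-\infty,-1]$. Each $Z_j$ meets the vertical axis in $\{0\}\times[-\varepsilon,\varepsilon]$, so $\phi_{Z_j}(0,v)=|v|/\varepsilon$. The left inequality of (1) therefore claims that $1/\varepsilon\le1$, and it fails by an arbitrarily large factor. Here $Z=[-1,1]^2$, and the left end of (5) equals the true value $1$.

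**Example 2** (one polytope, different offsets). Let $n=1$, $p=2$, $g_j=0$, $(\bar a_j,\bar b_j)=(0,2)$ and $Z_j=[-1,1]^2$ for $j=1,2$. Let $(\tilde\alpha_1,\tilde\alpha_2)=(0,1)$. Then
$$F_t(x)=(t+1)(|x|+1)-2 .$$
So $t=1$ is admissible and $S_t=\emptyset$ for $t>1$, whence $\rho=1$. Since $H=\{0\}\times(-\infty,-2]$, the left end of (1) is $2$. The left end of (5) is $1$.

**Remark 2.** The step that fails in [10] is its inequality (16), which is asserted by analogy with the case of a single polytope. A convex combination of points from different $Z_j$ need not lie in any of them. In Example 1, the point $(0,-1)\in H$ is the midpoint of $(-1,-1)\in Z_1$ and $(1,-1)\in Z_2$. That example also refutes the lower bounds in Corollary 1, Theorem 3 and Corollary 2 of [10].

It is also assumed in [10] that the system with its offsets removed has a global error bound. This cannot be meant for all $\alpha$, since large $\alpha$ makes every system infeasible by (2). In both examples it holds at $\alpha=0$ and, by Hoffman's theorem, at every admissible $\alpha$. So this assumption does not exclude the examples.

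The printed statement is correct under additional hypotheses.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\tilde\alpha_1=\dots=\tilde\alpha_p$ and that $\bigcup_jZ_j$ is convex. Then both inequalities in (1) hold. If moreover $Z_1=\dots=Z_p$, then*
$$\rho=\inf_{h\in H}\phi_{Z}(h)-\tilde\alpha_1 .$$

**Proof.** Since $Z=\bigcup_jZ_j$, we have $\phi_Z=\min_j\phi_{Z_j}$. The two ends of (5) are therefore those of (1), and they coincide when the $Z_j$ are equal. □

With zero offsets, the last formula is Theorem 3.1 of [6], as restated in [10, Theorem 2].

We finish by showing that Theorem 1 cannot be improved without further information about the system.

**Theorem 2.** *In the setting of Theorem 1, every $t$ with $\underline\rho<t<\overline\rho$ is the radius of a system with the same $H$, $Z_j$ and $\tilde\alpha_j$, and with $pl$ affine pieces in each constraint.*

**Proof.** Choose $j$ with $t+\tilde\alpha_j<\inf_H\phi_{Z_j}$, so that $(t+\tilde\alpha_j)Z_j$ is disjoint from $H$. Apply (6), whose proof does not require $\rho$ to be defined, to the single constraint with data $f$, $Z_j$ and $\tilde\alpha_j$. This gives $x_0$ with $f(x_0)+(t+\tilde\alpha_j)\sigma_j(\hat x_0)\le0$. Put
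$$M_i:=\max\{0,\ f(x_0)+(t+\tilde\alpha_i)\sigma_i(\hat x_0)\}\qquad(i\in J),$$
so that $M_j=0$.

For $\theta\in[0,1]$, consider the system with $g_i:=f-\theta M_i$ and $(\bar a_i,\bar b_i):=0$. Its $j$th constraint contributes all the points that generate $H$, and the other constraints contribute their translates in the direction $(0_n,-1)$. Its hypographical set is thus $H$. For this system, the last expression in (3) is
$$R(\theta):=\sup_x\min_{i\in J}\Big\{\frac{\theta M_i-f(x)}{\sigma_i(\hat x)}-\tilde\alpha_i\Big\}.$$
Since $\sigma_i(\hat x)\ge\gamma\|\hat x\|\ge\gamma$, the function $R$ is finite and Lipschitz.

The point $x_0$ shows that $R(1)\ge t$. Also $R(0)\le t$. Otherwise some $x$ would satisfy
$$\max_{z\in K_t}\langle z,\hat x\rangle=\max_i\,(t+\tilde\alpha_i)\sigma_i(\hat x)<-f(x)=\min_{h\in H}\langle h,\hat x\rangle,$$
although $K_t$ meets $H$ because $t>\underline\rho$.

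Hence $R(\theta)=t>0$ for some $\theta$. The corresponding system is feasible at level $t/2$, so its radius is defined by Lemma 1. By (3), that radius equals $t$. □

**Remark 3.** By Theorems 1 and 2, $\underline\rho$ and $\overline\rho$ are the infimum and the supremum of the radius over all systems that have a defined radius and share the given $H$, $Z_j$ and $\tilde\alpha_j$. In particular, the lower bound in (1) holds for all these systems if and only if it is at most $\underline\rho$. In that case it follows from Theorem 1.

## 4. Conclusions

The upper bound in [10, Theorem 1] follows, in a stronger form, from evaluating one constraint at a feasible point. The lower bound in that theorem is false, and one separation yields its best possible replacement in terms of $H$, the $Z_j$ and the offsets. Lemma 1 passes from feasibility to error bounds without using polyhedrality. Whenever the radius is defined, the bounds (5) and the exact formula (3) therefore hold for all compact convex $Z_j$ with the origin in their interior. For such sets, this addresses a question raised in the conclusions of [10].
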